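# On arc–set bounds for undirected network loading and clique minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the arc–set relaxations of a multicommodity capacitated network design problem can be from its optimal value. We consider undirected networks without existing capacity, in which the same facility types are available on every edge and costs are proportional to edge lengths. For every connected network, the worst ratio over all lengths, demands and facility types is $\Theta(\log h/\log\log h)$, where $h$ is the larger of 16 and the order of the largest clique minor of the network. This holds for splittable and for unsplittable flows. In particular, the ratio is bounded on planar networks. The upper bound comes from a randomized polynomial–time algorithm that selects one path per commodity without knowing the facility types or their prices. It rests on a new bound for light subset spanners in graphs with an excluded minor.

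## 1. Introduction

In the network loading problem one buys integer numbers of facilities for the edges of a network so that a given set of commodities can be routed at least cost. Cutting–plane methods for this problem rely heavily on inequalities derived from the capacity constraint of a single edge. We ask on which networks these inequalities give a good bound.

Let $G=(V,E)$ be a connected undirected graph with $n\ge 2$ vertices and lengths $\ell\ge0$. Parallel edges are allowed. Commodity $k\in K$ has ends $s_k,t_k$ and demand $d_k>0$. A *tariff* consists of a routing price $\gamma\ge0$ and a finite set $J$ of facility types, with capacities $c_j>0$ and prices $p_j>0$. All prices are per unit of length. The arc sets are

$$\mathcal F_S\equiv\{(x,y)\in[0,1]^K\times\mathbb Z_+^J: dx\le cy\},\qquad \mathcal F_U\equiv\{(x,y)\in\mathcal F_S: x\in\{0,1\}^K\}.$$

Let $\mathcal X$ be the set of $x\in[0,1]^{K\times E}$ such that, for each $k$, the numbers $x_{ke}$ are the amounts that a unit $s_k$–$t_k$ flow sends over the edges, both directions added. We study

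$$\min\Big\{\sum_{e\in E}\ell_e(\gamma\, dx_e+py_e):\ x\in\mathcal X,\ (x_e,y_e)\in\mathcal F\ \text{ for all } e\in E\Big\}. \tag{1}$$

The choices $\mathcal F=\mathcal F_S$ and $\mathcal F=\mathcal F_U$ give the splittable and unsplittable optima $opt_S$ and $opt_U$. The choices $conv(\mathcal F_S)$ and $conv(\mathcal F_U)$ give the *arc–set bounds* $z_S$ and $z_U$. Clearly $z_S\le z_U$ and $opt_S\le opt_U$.

The data are rational, and logarithms have base 2. We write $\ell(F)$ and $d(S)$ for sums over sets, and $dist_H$ for distance in a subgraph $H$, omitting the subscript when $H=G$. Let $h$ be the larger of 16 and the largest $r$ for which $K_r$ is a minor of $G$, and put
$$\varphi(h)\equiv\log h/\log\log h.$$
All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### Related work & contributions

For one facility type, Magnanti et al. [18] describe $conv(\mathcal F_S)$ by the residual capacity inequalities. Atamtürk and Rajan [3] separate these in linear time and give new inequalities for $\mathcal F_U$. They close by asking how much all inequalities for $\mathcal F_U$ together can achieve, and their experiments suggest that further structure is needed. We answer the worst–case form of this question for model (1), network by network:

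> For every $G$, the supremum of $opt/z$ over lengths, commodities and tariffs is $\Theta(\varphi(h))$, for either optimum and either arc–set bound.

Problem (1) is also known as uniform buy–at–bulk network design. Tree embeddings approximate it within $O(\log n)$ [5, 10], but they lose a logarithmic factor even on series–parallel graphs [15]. For planar networks, an $O(\log n)$ ratio is attainable without knowing the demands [21]. To our knowledge, no constant ratio has been published for planar networks with arbitrary commodities and facility types. With a single sink, the integrality gap is constant [22], and Goel and Post [13] find one tree that is good for all tariffs. For one facility type, Mansour and Peleg [19] reduce the problem to light spanners. With the spanners of [8] and [16], their approach gives $O(\log n/\log\log n)$ in general and a constant on planar networks. Andrews [2] proves conditional hardness of $\log^{1/4-\epsilon}n$. For edge–dependent tariffs, which we do not treat, see Gholami and Hajiaghayi [12].

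In Sect. 2 we construct a single–path routing that costs $O(\varphi(h))z_S$ for all tariffs simultaneously. The main tool is a subgraph that preserves the distances among the vertices of a given tree within a factor $O(\tau)$ and is only $O(h^{O(1/\tau)})$ times as long as the tree. The minor–free spanners of [6, 7] do not suffice here. They are compared with a spanning tree of the whole graph, and their bounds contain polylogarithmic factors in $h$. We start from the sparse covers of Conroy and Filtser [9]. The principle that a construction for one distance scale yields a light spanner comes from [7, 8, 17], and we give a short proof of the version we need. The sampling step in our algorithm is from [14], and the choice of levels follows [13].

In Sect. 3 we prove the matching lower bound for every $G$. It uses one facility type and persists when all cut–set and rounded metric inequalities are added to the unsplittable arc–set relaxation. Random designated paths with few short cycles were used by Andrews [2], and our gluing step is in the spirit of the amalgamation method of Nešetřil and Rödl [20]. Sect. 4 combines the two bounds.

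## 2. Splittable flow arc set

In this section we assume that $\ell>0$ and $s_k\ne t_k$ for all $k$. This is no restriction. Contracting the edges of length zero and dropping the commodities whose ends coincide increases neither $h$ nor $z_S$, and a solution extends back at no cost.

### 2.1. Rent–or–buy problems

A *routing* assigns one path to each commodity. If $w_e$ is the resulting load on $e$, let
$$\psi(M)\equiv\sum_e\ell_e\min\{w_e,M\}.$$
For $x\in[0,1]^K$ let $S_\theta(x)\equiv\{k:x_k>\theta\}$, and define the nondecreasing function
$$\Lambda(M)\equiv\min_{x\in\mathcal X}\ \sum_e\ell_e\int_0^1\min\{d(S_\theta(x_e)),M\}\,d\theta .$$
Neither function depends on the tariff. Let $d_{\min}$ be the smallest demand.

**Proposition 1.** *Suppose a routing satisfies $\psi(M)\le\rho\Lambda(M)$ for all $M\in[d_{\min},d(K)]$. Then, for every tariff, it extends to an unsplittable solution of cost at most $2\rho z_S$.*

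*Proof.* Let $f(0)=0$ and $f(w)=\gamma w+\min_j p_j(1+w/c_j)$ for $w>0$. This function is concave and nondecreasing. Installing $\lceil w_e/c_j\rceil$ facilities of a minimizing type on each edge gives a solution of cost at most $\sum_e\ell_ef(w_e)$.

Let $(x,y)\in\mathcal F_S$ with $dx>0$, and let $j$ minimize $p_j/c_j$ among the installed types. Then $py\ge p_j$ and $py\ge p_j\,dx/c_j$. By Jensen's inequality,
$$\hat f(x)\equiv\int_0^1 f(d(S_\theta(x)))\,d\theta\ \le\ f(dx)\ \le\ 2(\gamma\,dx+py). \tag{2}$$
This also holds when $dx=0$. The function $\hat f$ is the Lovász extension of the submodular function $S\mapsto f(d(S))$, so it is convex. Hence the outer inequality in (2) holds on $conv(\mathcal F_S)$.

On $\{0\}\cup[d_{\min},d(K)]$ we can write $f(w)=\sum_i\lambda_i\min\{w,M_i\}$ with $\lambda_i\ge0$ and $M_i\in[d_{\min},d(K)]$. If $(x,y)$ attains $z_S$, then
$$\sum_e\ell_ef(w_e)=\sum_i\lambda_i\psi(M_i)\le\rho\sum_i\lambda_i\Lambda(M_i)\le\rho\sum_e\ell_e\hat f(x_e)\le2\rho z_S. \qquad\square$$

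For $F\subseteq E$, let $r_k(F)$ be the distance from $s_k$ to $t_k$ when the edges of $F$ have length zero, and let $r(F)\equiv\sum_kd_kr_k(F)$.

We use two known properties of the primal–dual Steiner forest algorithm. Given $Q\subseteq K$, it returns a forest $F(Q)$ joining the ends of every commodity in $Q$, with length at most twice the value $LP(Q)$ of the cut relaxation [1]. Moreover, there are cost shares $\xi_k(Q)\ge0$, $k\in Q$, whose sum is at most the length of an optimal Steiner forest and which satisfy $r_k(F(Q\setminus k))\le3\xi_k(Q)$ [11].

**Lemma 1.** *Let $Q$ contain each $k$ independently with probability $\pi_k=\min\{1,d_k/M\}$, and let $F=F(Q)$. Then $\mathbb E[M\ell(F)+r(F)]\le8\Lambda(M)$.*

*Proof.* Let $x$ attain $\Lambda(M)$. The vector with entries $\max_{k\in Q}x_{ke}$ is feasible for the cut relaxation. The expectation of entry $e$ is at most $\int_0^1\min\{1,d(S_\theta(x_e))/M\}\,d\theta$. Thus $M\,\mathbb E[LP(Q)]\le\Lambda(M)$ and $\mathbb E[M\ell(F)]\le2\Lambda(M)$.

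If $k\in Q$, then $r_k(F)=0$. If $\pi_k<1$, then $d_k=M\pi_k$, so
$$\mathbb E[d_kr_k(F)]\le M\pi_k\,\mathbb E[r_k(F(Q\setminus k))]\le3M\pi_k\,\mathbb E[\xi_k(Q\cup k)].$$
The sum of the right sides is at most $3M\,\mathbb E[\sum_{k\in Q}\xi_k(Q)]\le6\Lambda(M)$. $\square$

### 2.2. Light subnetworks

The excluded minor enters through the following theorem of Conroy and Filtser [9]. *There is an absolute constant $a_0$ such that, for every edge–weighted graph without a $K_{h+1}$ minor and every $r>0$, some family of vertex sets has these properties: each set has diameter at most $a_0r$ in the graph metric, each ball of radius $r$ lies in one of the sets, and each vertex lies in at most $h^{a_0}$ sets.*

Subdividing edges creates no $K_{h+1}$ minor, so the lemmas below also apply to subdivisions of $G$. Put $a=2a_0+2$ and fix an integer $\tau\ge1$. For $I\subseteq X\subseteq V$, let $N_L(I)$ be the set of vertices of $X$ within distance $L$ of $I$.

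**Lemma 2.** *For nonempty $X\subseteq V$ and $L>0$, one can find in polynomial time a nonempty $I\subseteq X$ of diameter at most $a\tau L$ with $|N_L(I)|\le h^{a/\tau}|I|$.*

*Proof.* Take the family above for $r=\tau L$. For each of its sets $C$, let $I_C$ consist of the vertices of $X$ whose $r$–ball lies in $C$. Then $\sum_C|I_C|\ge|X|$, while
$$\sum_C|N_r(I_C)|\le\sum_C|C\cap X|\le h^{a_0}|X|.$$
So some nonempty $I_C$ has $|N_r(I_C)|\le h^{a_0}|I_C|$.

We need not compute the family. For each $v\in X$, minimize $|N_r(I)|/|I|$ over the nonempty subsets of $N_{a_0r}(\{v\})$. This takes polynomial time, since $|N_r(\cdot)|$ is submodular and the ratio has at most $|X|^2$ values. The best set $I_0$ has diameter at most $2a_0r$ and ratio at most $h^{a_0}$.

Let $I_j=N_{jL}(I_0)$. For some $j<\tau$ we have $|I_{j+1}|\le h^{a_0/\tau}|I_j|$. As $N_L(I_j)\subseteq I_{j+1}$, the set $I_j$ is as required. $\square$

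**Lemma 3.** *For $X\subseteq V$ and $L>0$, one can find in polynomial time a subgraph $H$ of length $O(h^{a/\tau}|X|L)$ such that $dist_H(u,v)=O(\tau L)$ for all $u,v\in X$ with $dist(u,v)\le L$.*

*Proof.* Take $I$ from Lemma 2. The set $N=N_L(I)$ has diameter at most $(a+2)\tau L$. Let $\Gamma$ be the unweighted graph on $N$ that joins vertices at distance at most $L$. In each component of $\Gamma$ choose a maximal set of centers at mutual $\Gamma$–distance more than $2\tau$. Grow a breadth–first forest from the centers, and add to $H$ a shortest path for each of its edges. The forest has depth at most $2\tau$, and the added length is at most $|N|L$.

Suppose a component with $m$ vertices has several centers. Their $\Gamma$–balls of radius $\tau$ are disjoint and have more than $\tau$ vertices each, so there are at most $m/\tau$ centers. Join them all to one of them by shortest paths, at a cost of at most $(a+2)mL$.

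We have spent $O(|N|L)$, and any two vertices of one component are at $H$–distance $O(\tau L)$. This serves every required pair with a member in $I$. Delete $I$ from $X$ and repeat. The sizes $|N|$ sum to at most $h^{a/\tau}|X|$. $\square$

Applying Lemma 3 to the whole tree at every scale would lose a factor depending on $n$. We apply it only where the tree can be shortened in return. A standard fact about leaves locates the saving.

**Lemma 4.** *A connected simple graph with $m$ vertices of degree at least three has a spanning tree with at least $m/7$ leaves, and such a tree can be found in polynomial time.*

*Proof.* Call $\sum_v\max\{\deg v-2,0\}$ the excess of a forest. A nontrivial tree has two more leaves than its excess. Choose a maximal family of vertex–disjoint three–edge stars, say $g$ of them. Every vertex of degree at least three outside the stars has a neighbor in a star, and we attach it there. The resulting forest has $g$ nontrivial components and at least $m-4g$ leaves. Its excess is therefore at least $\max\{g,m-6g\}\ge m/7$. Extending it to a spanning tree does not lower the excess. $\square$

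#### Spanner algorithm

Let $T$ be a subtree of $G$ with at least one edge, and let $L_i=200^i\ell(T)/n^2$. Initially $H$ consists of $T$ and a shortest path for each pair of vertices of $T$ at distance at most $L_0$. Put $T_1=T$. In round $i=1,2,\dots$, write $L=L_i$. Stop if $\ell(T_i)<L$, and otherwise do the following.

1. Subdivide the edges of $T_i$ so that each has length at most $L$. Partition $T_i$ into edge–disjoint subtrees, called *pieces*, with lengths in $[L,3L]$. Choose a spanning tree $\mathcal T$ on the pieces in which adjacent pieces share a vertex.
2. Call a piece *special* if it is within distance $L/16$ of another piece that is not its neighbor in $\mathcal T$. Let $m_i$ be the number of special pieces. If $m_i=0$, put $T_{i+1}=T_i$ and end the round.
3. Apply Lemma 3, at scale $7L$, to one vertex from each special piece. Add the result to $H$.
4. For each special piece, choose one piece that makes it special. Add a shortest path between the two to $H$, and add the corresponding edge to $\mathcal T$. Call the resulting simple graph $\mathcal T^+$.
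5. Find a spanning tree of $\mathcal T^+$ with at least $m_i/8$ leaves. Its nonleaf pieces, together with the paths of Step 4 that join them, form a connected subgraph. Let $T_{i+1}$ be a spanning tree of this subgraph.

For Step 1, root the tree and take a lowest vertex with length at least $L$ below it. One branch, or a group of branches, at that vertex has length in $[L,2L)$. Remove it, and repeat while the remaining length is at least $3L$.

For Step 5, note that each special piece is a leaf of $\mathcal T$ or has degree at least three in $\mathcal T^+$. So either $\mathcal T$ itself has $m_i/8$ leaves, or Lemma 4 applies to $7m_i/8$ pieces. There are at least three pieces, so every leaf has a nonleaf neighbor.

**Theorem 1.** *Let $\ell>0$, let $T$ be a subtree of $G$, and let $\tau\ge1$ be an integer. In time polynomial in $\tau$ and the input size, one can find a subgraph $H$ with $\ell(H)=O(h^{a/\tau})\,\ell(T)$ and $dist_H(u,v)=O(\tau)\,dist(u,v)$ for all vertices $u,v$ of $T$.*

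*Proof.* The initial length of $H$ is at most $2\ell(T)$. Round $i$ adds $O(h^{a/\tau}m_iL_i)$, while
$$\ell(T_{i+1})\le\ell(T_i)-m_iL_i/8+m_iL_i/16 .$$
Thus $\sum_im_iL_i\le16\ell(T)$, which proves the bound on length. There are $O(\log n)$ rounds, each with $O(n^2)$ pieces and new vertices.

Every vertex of $T_i$ is within $H$–distance $4L_i$ of $T_{i+1}$. Since $L_i/48+4L_i\le L_{i+1}/48$, induction shows that every vertex of $T$ is within $H$–distance $L_i/48$ of $T_i$.

Consider $u,v$ not served initially, and choose $i\ge1$ with $L_{i-1}/48<dist(u,v)\le L_i/48$. It suffices to show that $dist_H(u,v)=O(\tau L_i)$. If the algorithm stops in a round $j\le i$, then $dist_H(u,v)\le L_j/24+\ell(T_j)\le2L_i$.

Otherwise, move from $u$ and $v$ along paths in $H$ of length at most $L_i/48$ to vertices $u',v'$ of $T_i$. Then $dist(u',v')\le L_i/16$. Pieces containing $u'$ and $v'$ are therefore equal, adjacent in $\mathcal T$, or both special. In the first two cases $dist_H(u',v')\le6L_i$. In the last case their representatives are within distance $7L_i$, and Step 3 gives $dist_H(u',v')=O(\tau L_i)$.

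Finally, discard the original edges that lie only partly in $H$. No simple path in $H$ between original vertices uses them. $\square$

**Corollary 1.** *There is $\kappa=O(\varphi(h))$ such that, for $\ell>0$ and every subtree $T$, one can find in polynomial time a subgraph of length at most $\kappa\ell(T)$ that preserves the distances among the vertices of $T$ within a factor $\kappa$.*

*Proof.* For $\tau=\lceil2a\varphi(h)\rceil$ we have $h^{a/\tau}\le\sqrt{\log h}=O(\varphi(h))$. We need not know $h$. Try every $\tau\le\lceil2a\log(n+16)\rceil$ and keep the subgraph for which the larger of the two ratios is least. $\square$

### 2.3. Routing problem

Let $D_k=dist(s_k,t_k)$. A path attaining $r_k(F)$ may visit many components of $F$. The next lemma replaces them by a single component. Here the components of an edge set do not include isolated vertices.

**Lemma 5.** *Given $F\subseteq E$, one can find in polynomial time a set $A\subseteq E$ with $\ell(A)\le3\ell(F)$ and the following property. Whenever $r_k(F)\le D_k/8$, some component of $A$ is within distance $2r_k(F)$ of both $s_k$ and $t_k$.*

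*Proof.* Write $r_k=r_k(F)$, and let $P_k$ be an $s_k$–$t_k$ path with $\ell(P_k\setminus F)=r_k$. Start with $A=\emptyset$ and process the commodities with $r_k\le D_k/8$ in nonincreasing order of $D_k$.

(i) If $\ell(P_k\setminus A)>2r_k$, add $P_k$ to $A$.

(ii) If $\ell(P_k\setminus A)\le2r_k$ and $P_k$ meets at least two components of $A$, add $P_k$ to $A$.

In the remaining case $P_k$ meets exactly one component, because $2r_k<D_k$. Its first and last vertices in that component are within $2r_k$ of $s_k$ and $t_k$. So the required property holds in all cases.

At least half of the length added in a step of type (i) belongs to $F$. These steps therefore cost at most $2\ell(F)$ in total.

A new component is created only in a step of type (i) whose path $P_{k'}$ is disjoint from $A$. Such a step adds edges of $F$ of length at least $7D_{k'}/8$. Each step of type (ii) lowers the number of components, so it can be matched with a distinct earlier creation step. Its cost is at most $2r_k\le D_k/4\le D_{k'}/4$. Hence the steps of type (ii) cost at most $\ell(F)$ in total. $\square$

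**Proposition 2.** *Let $\mathcal A$ be a list of edge sets that contains $\emptyset$ and a set with $r(F)=0$. In polynomial time one can find a routing such that*
$$\psi(M)\le48\kappa\,(M\ell(F)+r(F))\quad\text{for all } M>0 \text{ and } F\in\mathcal A.$$

*Proof.* Round the positive entries of each pair $(\ell(F),r(F))$ up to powers of two. Keep one set for each rounded pair that is minimal in the coordinatewise order. This gives sets $F_0,\dots,F_m$ whose rounded pairs $(b_i,g_i)$ satisfy
$$b_{i+1}\le b_i/2,\qquad g_i\le g_{i+1}/2,\qquad g_0=0,\qquad F_m=\emptyset .$$
For every $F\in\mathcal A$ there is an $i$ with $b_i\le2\ell(F)$ and $g_i\le2r(F)$.

Write $r_{ki}=r_k(F_i)$. Let $i(k)$ be the largest $i$ such that $r_{kj}\le D_k/8$ for all $j\le i$. As $r_{k0}=0$ and $r_{km}=D_k$, we have $0\le i(k)<m$ and $D_k<8r_{k,i(k)+1}$.

Apply Lemma 5 to each $F_i$ to obtain $A_i$. For $i\le i(k)$ choose vertices $s_k^i,t_k^i$ in one component of $A_i$, within $2r_{ki}$ of $s_k,t_k$ respectively. That component has length at least $D_k/2$. Note that $s_k^0=s_k$ and $t_k^0=t_k$.

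Fix $i<m$. Form a graph whose nodes are the components of $A_i\cup A_{i+1}$. For each $k$ with $i<i(k)$, join the nodes containing $s_k^i$ and $s_k^{i+1}$. These two vertices are at distance at most $D_k/2$, which is at most the length of either component. Take a maximal forest of this graph, root its trees, and add a shortest path for each forest edge. Charging each path to the child component, we obtain $A_i'\supseteq A_i\cup A_{i+1}$ with $\ell(A_i')\le6(b_i+b_{i+1})$. For $i<i(k)$, the four vertices $s_k^i,t_k^i,s_k^{i+1},t_k^{i+1}$ now lie in one component of $A_i'$.

Apply Corollary 1 to a spanning tree of each component of $A_i'$, and let $H_i$ be the union of the results. Then $\ell(H_i)\le6\kappa(b_i+b_{i+1})$. Send commodity $k$ through
$$s_k^0,\ s_k^1,\ \dots,\ s_k^{i(k)},\ t_k^{i(k)},\ \dots,\ t_k^1,\ t_k^0 .$$
Between superscripts $i$ and $i+1$ use a shortest path in $H_i$. For the middle step use a shortest path in $H_{i(k)}$. By the triangle inequality and the bound $D_k<8r_{k,i(k)+1}$, the steps assigned to $H_i$ have total length at most $8\kappa(r_{ki}+r_{k,i+1})$. Delete cycles from each walk to obtain a path.

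For any $0\le i\le m$, bound $\min\{w_e,M\}$ by $M$ on $\bigcup_{j\ge i}H_j$ and by $w_e$ elsewhere. This gives
$$\psi(M)\le6\kappa M\sum_{j=i}^{m-1}(b_j+b_{j+1})+8\kappa\sum_{j=0}^{i-1}(g_j+g_{j+1})\le18\kappa Mb_i+24\kappa g_i .$$
Choosing $i$ with $b_i\le2\ell(F)$ and $g_i\le2r(F)$ completes the proof. $\square$

#### Routing algorithm

For each $M=2^id_{\min}\le d(K)$ with $i\ge0$, sample repeatedly as in Lemma 1 and keep the forest $F_M$ with the least value of $M\ell(F)+r(F)$. Apply Proposition 2 to these forests and $\emptyset$. This is permitted, because for $M=d_{\min}$ every commodity is sampled and $r(F_M)=0$.

**Theorem 2.** *Given $G$, the lengths and the commodities, a randomized polynomial–time algorithm finds, with probability at least $1/2$, one routing that for every tariff extends to an unsplittable solution of* (1) *of cost $O(\varphi(h))z_S$. In particular, $opt_U=O(\varphi(h))z_S$.*

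*Proof.* By Markov's inequality, each sample has value at most $16\Lambda(M)$ with probability at least $1/2$. The number of values of $M$ is polynomial. So after polynomially many samples, all forests $F_M$ satisfy this bound with probability at least $1/2$.

Given $M\in[d_{\min},d(K)]$, take a sampled value $M'$ with $M'\le M<2M'$. Then
$$M\ell(F_{M'})+r(F_{M'})\le32\Lambda(M')\le32\Lambda(M).$$
The theorem follows from Propositions 2 and 1. $\square$

## 3. Unsplittable flow arc set

In this section we use the *unit tariff*: $\gamma=0$, and there is one facility type, of capacity 1 and price 1. The *rounded metric inequalities* (see [4]) are
$$\sum_e\mu_ey_e\ \ge\ \Big\lceil\sum_kd_k\,\mu(s_k,t_k)\Big\rceil,\qquad\mu\in\mathbb Z_+^E, \tag{3}$$
where $\mu(s_k,t_k)$ is the distance under the lengths $\mu$. They imply all cut–set inequalities. Let $z_U^+\ge z_U$ be the bound obtained by adding (3) to the unsplittable arc–set relaxation.

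### 3.1. Fractional solutions

**Proposition 3.** *For the unit tariff and every $x\in\mathcal X$,*
$$z_U^+\le\sum_e\ell_e\big(\max_kx_{ke}+dx_e\big).$$

*Proof.* Let $y_e=\max_kx_{ke}+dx_e$. Choose $\theta$ uniformly in $(0,1)$. The characteristic vector of $S_\theta(x_e)$, with capacity $\lceil d(S_\theta(x_e))\rceil$, is a point of $\mathcal F_U$. Its mean is $(x_e,y')$ for some $y'\le y_e$. Hence $(x_e,y_e)\in conv(\mathcal F_U)$.

Also, $\sum_e\mu_e\,dx_e\ge\sum_kd_k\mu(s_k,t_k)$. If the right side is positive, then some $\mu(s_k,t_k)\ge1$, and so $\sum_e\mu_e\max_kx_{ke}\ge1$. Thus (3) holds. $\square$

### 3.2. Base network

Fix an integer $\alpha\ge2$, and let $q=10^6\alpha^2$ and $B=\alpha R^2$. The integer $R$ is chosen in Lemma 7. We write $[R]=\{1,\dots,R\}$.

A *zone* is a pair $(i,u)$ with $0\le i\le9$ and $u\in[R]$. For $1\le i\le9$, $u,u'\in[R]$ and $v\in[q]$, create an edge $e(i,u,u',v)$, called a *trunk* of layer $i$. It has two new end vertices, one in zone $(i-1,u)$ and one in zone $(i,u')$.

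For each $k\in[10B]$ we create a *bundle* $\Theta_k$ of $q$ *routes*. All random choices are uniform and independent.

- Choose $u_0,u_9\in[R]$. Create vertices $s_k$ in zone $(0,u_0)$ and $t_k$ in zone $(9,u_9)$.
- For each route separately, choose $u_1,\dots,u_8\in[R]$ and $v_1,\dots,v_9\in[q]$.
- The route runs from $s_k$ to $t_k$ through the trunks $e(i,u_{i-1},u_i,v_i)$, $i=1,\dots,9$. Ten new edges, called *links*, make the connections.

Each route has 19 edges, and both ends of a link lie in one zone. The $8q+2$ random variables $u_i$ of a bundle are its *slots*. A slot $u_i$ has *index* $i$ and *names* the zone $(i,u_i)$.

A set of trunks *contains* a route if it contains its nine trunks. The *closure* $\bar U$ of a set $U$ of trunks is obtained by repeatedly adding the ninth trunk of any route that has eight trunks in the set.

**Lemma 6.** *With probability at least $0.9$, the closure of every set of at most $B$ trunks contains fewer than $B$ routes.*

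*Proof.* The trunks of the routes in layers 2, 4, 6 and 8 are mutually independent, and each is uniform among the $qR^2$ trunks of its layer. The probability that some set of $2B$ trunks contains $B$ routes is therefore at most
$$\binom{9qR^2}{2B}\binom{10Bq}{B}\Big(\frac{2\alpha}{q}\Big)^{4B}\le\Big(\frac{3240\,\mathrm e^3\alpha^2}{q}\Big)^B<0.1 .$$
Suppose that no such set exists, and let $|U|\le B$. Each step of the closure adds one trunk and completes a new route, so there are fewer than $B$ steps. Thus $|\bar U|\le2B$, and $\bar U$ contains fewer than $B$ routes. $\square$

Let $\Delta=20000\alpha q$. Call $k$ *crowded* if one of its trunks lies on more than $\Delta$ routes.

A *configuration* is a tree whose nodes are distinct bundles, with a *witness* for each tree edge. A witness is a trunk shared by a specified route of each of the two bundles. It *ties* two pairs of slots, one pair at each end of the trunk.

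Tied slots have the same index, and a tree edge has at most one tie of each index. A trail of ties therefore uses each tree edge at most once, and so follows a path of the tree. It follows that the ties form a forest, and that they never connect two different slots of one bundle.

Call $k$ *tangled* if some configuration with at most $2\alpha+1$ bundles, including $\Theta_k$, has two slots that name the same zone but are not connected by ties.

**Lemma 7.** *For a suitable $R=\alpha^{O(\alpha)}$, each $k$ is crowded with probability at most $0.01$ and tangled with probability at most $0.01$.*

*Proof.* Fix a route and a layer. The expected number of routes through its trunk in that layer is at most
$$1+(q-1)/q+10Bq/(qR^2)\le12\alpha.$$
By Markov's inequality, $k$ is crowded with probability at most $9q\cdot12\alpha/\Delta<0.01$.

A configuration with $j\le2\alpha$ edges can be built from $\Theta_k$ by choosing, $j$ times, a new bundle, its parent, two routes and a layer. This gives at most $(180\alpha^2q^2R^2)^j$ candidates. Each has at most $(30\alpha q)^2$ pairs of slots. The $2j$ ties and one further equality between unconnected slots form a forest of equations on independent uniform variables. They hold together with probability $R^{-2j-1}$. Hence $k$ is tangled with probability at most
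$$(2\alpha+1)(180\alpha^2q^2)^{2\alpha}(30\alpha q)^2/R. \qquad\square$$

Let $Y$ be the union of the bundles that are not crowded. Its degrees are at most $\Delta+1$. Call two of these bundles *adjacent* if they share a trunk, or equivalently a vertex. Let $Y_k$ be the union of the bundles within $\alpha$ adjacency steps of $\Theta_k$. It contains every walk in $Y$ that starts at $s_k$ and has at most $\alpha$ edges.

**Lemma 8.** *Let $k$ be neither crowded nor tangled.*

*(a) The routes of each bundle of $Y_k$ are internally disjoint.*

*(b) Any two vertices of $Y_k$ in the same zone are joined by a path of links in $Y_k$.*

*(c) If $Y_k$ has an $s_k$–$t_k$ path all of whose trunks lie in $U$, then $\bar U$ contains a route of $\Theta_k$.*

*Proof.* Take a breadth–first tree on the bundles of $Y_k$, rooted at $\Theta_k$, and choose witnesses. Two root paths together contain at most $2\alpha+1$ bundles. Hence any two slots that name the same zone are connected by ties.

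In particular, the slots of one bundle name distinct zones, which proves (a). The vertices of a bundle in one zone are connected by its links, and two bundles with tied slots share a vertex in the zone named. This proves (b).

For (c) we first show that the bundles on opposite sides of a tree edge have only its witness trunk and the ends of that trunk in common. Suppose two bundles share a trunk $e$. The slots at each end of $e$ are connected by ties along the tree path between the bundles. So every witness on that path has the same end zones as $e$. A bundle has at most one trunk with given end zones, and therefore all these witnesses equal $e$.

Now let $P$ be an $s_k$–$t_k$ path in $Y_k$ with the fewest edges among those whose trunks lie in $\bar U$. Assign each edge of $P$ to the bundle nearest the root that contains it. Let $\Theta$ be a deepest bundle that receives an edge. Suppose $\Theta\ne\Theta_k$, and let $e$ be the witness between $\Theta$ and its parent.

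No edge of $P$ is assigned to a proper descendant of $\Theta$. By the preceding separation property, $P$ contains a subpath in $\Theta-e$ joining the ends of $e$. By (a), this subpath includes all other edges of the route of $\Theta$ through $e$. Thus $e\in\bar U$, and replacing the subpath by $e$ shortens $P$, a contradiction. Hence $P$ lies in $\Theta_k$ and is one of its routes. $\square$

### 3.3. Sharing the links

Each link of $Y$ belongs to one route only, so the links make a fractional solution expensive. We reduce their cost by sharing them among copies of $Y$.

Let $Z$ be a multiple of $\alpha$, and take copies of $Y$ indexed by $[Z]$. For each zone, independently choose a uniformly random partition of $[Z]$ into *blocks* of size $\alpha$. Blocks of different zones are regarded as different. Within each block, identify the corresponding vertices and links of that zone. Trunks are not identified. Call the resulting network $W$. It contains every copy of $Y$ and projects onto $Y$. Each trunk of $Y$ has $Z$ images in $W$, and each link has $Z/\alpha$.

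Let $\mathcal I$ be the bipartite incidence graph of copies and blocks. For uncrowded $k$ and $z\in[Z]$, call $(k,z)$ *looped* if $\mathcal I$ has a cycle through $z$ with the following property. The zones of its blocks, read from $z$, form a subsequence of the zones visited by some walk in $Y$ that starts at $s_k$ and has at most $\alpha$ edges.

**Lemma 9.** *For a suitable $Z=\alpha^{O(\alpha)}$ and every outcome of $Y$, each pair $(k,z)$ is looped with probability at most $0.01$.*

*Proof.* There are at most $(\Delta+2)^\alpha2^{\alpha+1}$ such sequences of zones, each of length $j\le\alpha+1$. Fix one, and fix the other $j-1$ copies on the cycle. Expose the $j$ distinct blocks in order. If $Z\ge4\alpha^2$, the new block containing the current copy also contains the next copy with conditional probability at most $2\alpha/Z$. The total probability for this sequence is at most $(2\alpha)^j/Z$. So $(k,z)$ is looped with probability at most $(4\alpha(\Delta+2))^{\alpha+1}/Z$. $\square$

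Call $(k,z)$ *good* if $k$ is neither crowded nor tangled and $(k,z)$ is not looped. By Lemmas 7 and 9 and Markov's inequality, at least half of the $10BZ$ pairs are good with probability at least $0.94$. Fix an outcome for which this and the conclusion of Lemma 6 both hold.

Give every edge of $W$ length 1. For each good pair $(k,z)$, create a commodity of demand $1/\alpha$ between the images of $s_k$ and $t_k$ in copy $z$.

**Proposition 4.** *This instance has $\alpha^{O(\alpha)}$ vertices and edges. Under the unit tariff it satisfies $z_U^+\le300R^2Z$ and $opt_S\ge\alpha R^2Z/10$.*

*Proof.* The size bound follows from the choices of $R$ and $Z$.

Split each commodity equally among its $q$ routes. By Lemma 8(a), all flow values are at most $1/q$. There are at most $9qR^2Z$ trunks and $100qR^2Z$ links. The total load is at most $19\cdot10BZ/\alpha=190R^2Z$. Proposition 3 gives $z_U^+\le299R^2Z$.

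Now consider a splittable solution, and let $H$ be the set of edges on which it installs capacity. If $|H|\ge BZ/10$, we are done, so suppose otherwise. Let $U_z$ be the set of trunks of $Y$ whose image in copy $z$ lies in $H$.

We claim that if the ends of a commodity $(k,z)$ are joined by a path in $H$ with at most $\alpha$ edges, then $\bar U_z$ contains a route of $\Theta_k$. The path projects to a walk in $Y_k$. Remove from the path the trunks of copy $z$, and consider one of the remaining subpaths. Its vertices determine blocks and its trunks determine copies. So it traces a walk in $\mathcal I-z$ between two blocks that contain $z$.

If these two blocks were different, erasing loops and adding $z$ would show that $(k,z)$ is looped. Hence they coincide, and the ends of the subpath project into one zone. By Lemma 8(b), the projected subpath can be replaced by links. After all replacements we have an $s_k$–$t_k$ walk in $Y_k$ whose trunks lie in $U_z$. Lemma 8(c) proves the claim.

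At most $Z/10$ copies have $|U_z|>B$, and these account for at most $BZ$ commodities. In every other copy, Lemma 6 and the claim leave fewer than $B$ commodities with such a short path. Of the at least $5BZ$ commodities, at least $3BZ$ therefore have their ends at $H$–distance more than $\alpha$. Each of them contributes more than 1 to the total load, so the solution costs at least $3BZ$. $\square$

### 3.4. Arbitrary networks

**Theorem 3.** *For every connected $G$ with at least two vertices, there are nonnegative lengths and commodities such that, under the unit tariff, $opt_S=\Omega(\varphi(h))\,z_U^+$ and $z_S>0$.*

*Proof.* If $h$ is below a sufficiently large constant, take unit lengths and one commodity of demand 1. Then all optima and bounds equal the distance between its ends.

Otherwise choose $\alpha=\Omega(\varphi(h))$ so that $W$ has at most $h$ vertices and edges in total. Subdividing each edge of $W$ gives a subgraph of $K_h$, so $W$ is a minor of $G$. Represent its vertices by disjoint trees of $G$, and give the edges of these trees length 0. Give length 1 to the edges representing those of $W$, and length $BZ$ to all others. Place the ends of each commodity in the corresponding trees.

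The routes extend through the trees to paths of the same length, so Proposition 3 again gives $z_U^+\le300R^2Z$. A splittable solution either installs capacity on an edge of length $BZ$ or contracts to a solution on $W$ of the same cost. Thus $opt_S\ge\alpha R^2Z/10$, and the ratio is at least $\alpha/3000$. Finally, $z_S>0$ because the ends of each commodity are at positive distance. $\square$

## 4. Consequences

Let $gap(G)$ be the supremum of $opt/z$ over all instances of (1) on $G$ with $z>0$. Here $opt$ is either of $opt_S,opt_U$, and $z$ is either of $z_S,z_U$. All four ratios lie between $opt_S/z_U$ and $opt_U/z_S$. Theorems 2 and 3 therefore give the result stated in the introduction.

**Corollary 2.** *In model* (1), *$gap(G)=\Theta(\log h/\log\log h)$ for every connected $G$ with at least two vertices. The arc–set bounds are within a constant factor of the optimum on a class of networks if and only if the class excludes a fixed minor.*

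For example, the gap is $O(1)$ on planar networks, whatever the numbers of commodities and facility types. It is $O(\log g/\log\log g)$ on networks of treewidth or genus at most $g$, for $g\ge16$. On complete networks it is $\Theta(\log n/\log\log n)$.

For one facility type, the upper bound needs only the residual capacity inequalities, which can be separated in linear time [3]. The $c$–strong, $k$–split and lifted cover inequalities studied in [3] can improve the bound on particular instances. By Theorem 3, however, even a complete description of $conv(\mathcal F_U)$, together with all rounded metric inequalities, improves the worst case of a given network by at most a constant factor.

Our constants are large, so the results do not predict the numerical gaps of specific test problems. The upper bound also does not cover existing capacities, edge–dependent tariffs or asymmetric arc costs. The exact worst–case gap of (1) on planar networks remains open.
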